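\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{A Short Regret Analysis for Online Influence Maximization
in Non-Stationary Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An advertiser repeatedly picks $K$ seed users out of $N$ in a social
network that is unknown and changes over time. Bao, Wang, Wang, Wu and Lau
proposed a bandit algorithm, RSB, for this task, and bounded its regret over
$T$ stages against a $(1-1/e)$ fraction of the best fixed seed set. Their
proof adapts the second-moment analysis of Exp3. We give a proof that needs
no moment estimates. A single scalar identity sets the exploration
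probability against the nonlinear part of the weight update. It shows that,
on every run, the final weights give a lower bound on the reward collected.
The regret bound follows for the same algorithm and the whole original range
of parameters, with smaller constants. With suitable parameters the regret is
at most $(1-1/e)KD\sqrt{2TN\ln N}$, where $D$ bounds the reward of one seed.
\end{abstract}

\section{Introduction}
In viral marketing, a company gives its product to a few users and relies on
them to spread the word. Choosing these users is the influence maximization
problem \cite{kempe}. Since the company seldom knows the social ties, and the
ties change, it has to learn from the outcomes of its own campaigns.

Bao {\em et al.}~\cite{bao} designed the algorithm RSB for this setting. It
has an exploration rate $\gamma$ and a scale parameter $C$. Their main result
\cite[Theorem~4 and Corollary~1]{bao} bounds the regret at each of the $K$
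seed positions for every $\gamma\in(0,1]$. For a tuned $\gamma$, it bounds
the overall greedy weak regret by
\begin{equation}\label{eq:bao}
2K\sqrt{1+(e-2)D/C}\,\sqrt{DCTN\ln N}.
\end{equation}

This paper gives a simpler proof of both bounds. A draw changes just one
weight, multiplying it by a factor $e^x$. Its effect is governed by the number
$(q-\gamma/N)(e^x-1)$, where $q$ is the probability of the draw. The usual
analysis discards the term $-\gamma/N$, and must then control a second moment
of the reward estimates. We keep this term. When $C\ge D/2$, it cancels the
nonlinear part completely. For smaller $C$, the remainder is at most a
multiple of the increase in the logarithm of the product of the weights, and
the inequality between arithmetic and geometric means (AM--GM) absorbs it.
No result from the bandit literature or from \cite{bao} is assumed.

Sec.~\ref{sec2} reviews earlier work. Sec.~\ref{sec3} and Sec.~\ref{sec4}
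recall the model and the algorithm. Sec.~\ref{sec5} states the results,
Sec.~\ref{sec6} compares the proofs, and Sec.~\ref{sec7} concludes. The
appendices contain the complete proofs.

\section{Related Work}\label{sec2}

\subsection{Submodular Maximization with Bandit Optimization}
Nemhauser {\em et al.}~\cite{nwf} prove the $(1-1/e)$ guarantee of the greedy
algorithm, and Kempe {\em et al.}~\cite{kempe} apply it to influence spread.
Streeter and Golovin \cite{sg} and Radlinski {\em et al.}~\cite{rkj} bring it
online by assigning one learner to each greedy step. RSB has this form, and
our Theorem~\ref{th1} is their reduction, written for a common error bound.
Recently, Nikolaou and Terzi \cite{nt} obtained regret of order $\sqrt T$
while observing only the value of the whole set. They use a different
algorithm, with a gradient estimator and a second-moment bound.

\subsection{Exponential Weights with Non-Stationary Rewards}
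The learner at each position of RSB is a variant of Exp3, due to Auer
{\em et al.}~\cite{auer}. The idea of following the logarithm of the total
weight is taken from that line of work. The analysis in \cite{auer} is the
one adapted in \cite{bao}, and it remains in use
\cite[Appendix~A.6.6]{gx}. The loss-based version of Exp3 has a well-known
short analysis with leading constant $\sqrt2$ \cite{bcb}. That analysis also
uses a second moment, and it concerns a different update from that of RSB.

Two works are closest to our key step. Audibert and Bubeck \cite{ab} derive
bounds for Exp3 from a general theory of implicitly normalized forecasters.
The observation that enough exploration can pay for the second-order error
should be credited to them. Neu \cite{neu} proves concentration of biased
loss estimates from $z/(1+z/2)\le\ln(1+z)$, $z\ge0$. With $z=e^x-1$, this is
the scalar inequality behind our case $C\ge D/2$. Our contribution is to
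obtain the cancellation directly on each run, and to extend it by AM--GM to
every admissible $C$.

\section{Problem Model}\label{sec3}
The users form a set $\cN$ of size $N\ge2$, and $1\le K\le N$. The expected
spread of a seed set $S$ in stage $t$ is $\bar f_t(S)$. The functions
$\bar f_1,\dots,\bar f_T$ are fixed, unknown, monotone and submodular, with
$\bar f_t(\emptyset)=0$. Write
\[
\bar r_t(n\vert S)=\bar f_t(S\cup\{n\})-\bar f_t(S),
\]
which is zero for $n\in S$.

In stage $t$ the agent picks distinct seeds $a_t^1,\dots,a_t^K$ in order. Let
$S_t^k=\{a_t^1,\dots,a_t^k\}$ and $S_t^0=\emptyset$. The $k$th seed yields an
observed reward $r_t^k\in[0,D]$, the additional spread that it brings. If
$\cH_t^k$ records all earlier stages and the seeds $a_t^1,\dots,a_t^{k-1}$,
then
\begin{equation}\label{eq:mean}
\E[r_t^k\mid\cH_t^k,a_t^k]=\bar r_t(a_t^k\vert S_t^{k-1}).
\end{equation}
Rewards within a stage may be dependent. Expectations cover both the rewards
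and the agent's draws. The benchmark is
\[
OPT=\max_{|S|\le K}\sum_{t=1}^T\bar f_t(S),
\]
and $S^*$ denotes a set attaining it.

\section{RSB: The Algorithm of Bao et al.}\label{sec4}

\noindent\textbf{Main Idea.} Each position $k$ keeps a weight $v_t^k(n)$ for
every user $n$. It samples from a mixture of these weights and the uniform
distribution, restricted to the users not yet chosen in the stage. Only the
weight of the sampled user is raised.

\noindent\textbf{Algorithm Steps.} Alg.~\ref{algo} restates RSB using
\[
\varepsilon=\gamma/N,\qquad \eta=\gamma/(NC).
\]

\begin{algorithm}[!t]
\caption{RSB \cite{bao}}\label{algo}
\begin{algorithmic}[1]
\Require $\cN$, $K$, $C>0$, $\gamma\in(0,1]$
\State $v_1^k(n)\gets1$ for all $n$ and $k$
\For{$t=1,\dots,T$}
\For{$k=1,\dots,K$}
\State $p(n)\gets v_t^k(n)/\sum_{m\in\cN}v_t^k(m)$ for all $n$
\State $w(n)\gets(1-\gamma)p(n)+\varepsilon$ for all $n$
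\State $q_t^k(n)\gets w(n)/\sum_{m\notin S_t^{k-1}}w(m)$ for
$n\notin S_t^{k-1}$
\State draw $a_t^k$ from $q_t^k$ and observe $r_t^k$
\State $x_t^k\gets\eta r_t^k/q_t^k(a_t^k)$
\State $v_{t+1}^k(a_t^k)\gets v_t^k(a_t^k)\exp(x_t^k)$
\State $v_{t+1}^k(n)\gets v_t^k(n)$ for $n\ne a_t^k$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis in \cite{bao} requires $C\ge\gamma r/(Nq)$ for every reward $r$
and its sampling probability $q$. In our notation this gives
\begin{equation}\label{eq:C}
x_t^k\le1\quad\text{for all $t$ and $k$.}
\end{equation}
The condition is automatic if $C\ge D$.

\section{Regret Analysis}\label{sec5}
Throughout, assume that \eqref{eq:C} holds {\em or} that $C\ge D/2$. Fix any
number
\begin{equation}\label{eq:kappa}
\kappa\ge1+(e-2)(D/C-2)_+,
\end{equation}
where $y_+=\max\{y,0\}$. The constants and the tuning of \cite{bao}
correspond to the choice $\kappa=1+(e-2)D/C$.

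\subsection{From Greedy Weak Regret to Position Weak Regret}
We use the two notions of regret in \cite{bao}.

\begin{definition}
Let $R^k(n)=\sum_t\E[\bar r_t(n\vert S_t^{k-1})]$,
$R^k_{\max}=\max_nR^k(n)$ and $R^k_{RSB}=\sum_t\E[r_t^k]$. Position $k$ has
position weak regret
\[
Reg^k(T)=R^k_{\max}-R^k_{RSB}.
\]
\end{definition}

\begin{definition}
The greedy weak regret is
\[
Reg_G(T)=\Big(1-\frac1e\Big)OPT-\sum_{t=1}^T\E[\bar f_t(S_t^K)].
\]
\end{definition}

An error of at most $B$ at every position just lowers the target of the
greedy algorithm from $OPT$ to $OPT-KB$. This gives the following reduction,
proved in Appendix~\ref{app1}.

\begin{theorem}\label{th1}
If $Reg^k(T)\le B$ for all $k$, then
\[
Reg_G(T)\le(1-1/e)KB.
\]
\end{theorem}

\subsection{Bounding the Regrets}
The key step is a deterministic inequality. It involves neither a comparison
user nor the rewards of users that were not drawn. Appendix~\ref{app2} proves
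it.

\begin{theorem}\label{th2}
Let $A_t^k=\frac1N\sum_nv_t^k(n)$ be the average weight at position $k$. On
every run of RSB,
\[
(1-\kappa\gamma)\ln A_{T+1}^k\le\eta\sum_{t=1}^Tr_t^k.
\]
\end{theorem}

Taking expectations gives the main theorem; see Appendix~\ref{app3}.

\begin{theorem}\label{th3}
For every $\gamma\in(0,1]$ and every position $k$,
\begin{equation}\label{eq:pos}
Reg^k(T)\le\kappa\gamma R^k_{\max}+\frac{NC\ln N}{\gamma}.
\end{equation}
Let $g>0$ and $\gamma=\min\{1,\sqrt{NC\ln N/(\kappa g)}\}$. If
$R^k_{\max}\le g$ for all $k$, then
\begin{equation}\label{eq:tuned}
Reg^k(T)\le2\sqrt{\kappa gCN\ln N}
\end{equation}
for all $k$, and so $\sum_kReg^k(T)\le2K\sqrt{\kappa gCN\ln N}$.
\end{theorem}

The proof does not use how the sets $S_t^{k-1}$ arise. The bounds for
position $k$ therefore also hold when these sets are any given sequence, as
they are treated in \cite[Appendix~C]{bao}. In that case the expectation is
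over the draws and rewards of position $k$ alone, and
$R^k_{\max}=\max_n\sum_t\bar r_t(n\vert S_t^{k-1})$.

\begin{corollary}\label{cor}
With $\gamma$ tuned for $g=DT$,
\[
Reg_G(T)\le2\Big(1-\frac1e\Big)K\sqrt{\kappa DCTN\ln N}.
\]
\end{corollary}
\begin{IEEEproof}
Rewards are at most $D$, so $R^k_{\max}\le DT$. Apply Theorem~\ref{th1} with
$B$ equal to the right side of \eqref{eq:tuned}.
\end{IEEEproof}

\section{Comparison with the Earlier Analysis}\label{sec6}

\subsection{The Bounds}
For $\kappa=1+(e-2)D/C$, Theorem~\ref{th3} is \cite[Theorem~4]{bao}, and
Corollary~\ref{cor} is \eqref{eq:bao} multiplied by $1-1/e$. We may also take
$C=D/2$ and $\kappa=1$, without assuming \eqref{eq:C}. Then
\[
Reg_G(T)\le(1-1/e)KD\sqrt{2TN\ln N}.
\]
The coefficient of $KD\sqrt{TN\ln N}$ is below $0.90$. In \eqref{eq:bao} with
$C=D$ it is $2\sqrt{e-1}>2.62$.

\subsection{The Proofs}
The shortest earlier route that we know combines the reduction of
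\cite{sg,rkj} with the Exp3 analysis of \cite{auer}. The latter bounds the
weighted first and second moments of a vector of reward estimates, and inserts
them into a quadratic bound for the exponential. This leaves an error summed
over all stages and all users. The error is carried through the expectation
and then compared, user by user, with $R^k_{\max}$.

Here the two moment bounds and the double sum are gone. The display
\eqref{eq:step} and AM--GM take their place, and unbiasedness is used once,
for a single user. When $C\ge D/2$ and $\kappa=1$, even AM--GM is unnecessary.
The proof of Theorem~\ref{th2} is then the line
\[
(1-\gamma)\ln\frac{A_{t+1}}{A_t}\le(q-\varepsilon)(e^x-1)\le qx=\eta r_t,
\]
summed over $t$. We never divide by $1-\gamma$, so $\gamma=1$ is covered by
the same argument. The greedy step is the classical one, except that shifting
the target removes the error terms from its recursion.

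\section{Conclusion}\label{sec7}
The regret guarantee of RSB follows from one inequality between the final
weights and the collected reward, valid on every run. Keeping the exploration
term in the weight calculation shortens the proof and improves the constants.
It also removes the condition on the size of the updates whenever $C\ge D/2$.

\appendices

\section{Proof of Theorem \ref{th1}}\label{app1}
\begin{IEEEproof}
Put $F_k=\sum_t\E[\bar f_t(S_t^k)]$. Then $F_0=0$, and
$R^k_{RSB}=F_k-F_{k-1}$ by \eqref{eq:mean}. For every $S$, monotonicity and
submodularity give
\[
\bar f_t(S^*)\le\bar f_t(S\cup S^*)
\le\bar f_t(S)+\sum_{n\in S^*}\bar r_t(n\vert S).
\]
Set $S=S_t^{k-1}$, take expectations and sum over $t$:
\[
OPT-F_{k-1}\le KR^k_{\max}\le K(F_k-F_{k-1}+B).
\]
With $M=OPT-KB$, this reads
\[
M-F_k\le(1-1/K)(M-F_{k-1}).
\]
If $M\ge0$, then $M-F_K\le(1-1/K)^KM\le M/e$. Thus $F_K\ge(1-1/e)M$, which is
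the claim. If $M<0$, the same inequality holds because $F_K\ge0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th2}}\label{app2}
\begin{IEEEproof}
Drop the index $k$. In stage $t$, write $p=p(a_t)$, $q=q_t(a_t)$ and
$x=x_t\ge0$. Only one weight changes, so $A_{t+1}/A_t=1+p(e^x-1)$. Since $w$
sums to one, $q\ge w(a_t)=(1-\gamma)p+\varepsilon$. From $\ln(1+y)\le y$ and
the exponential series,
\begin{align}
(1-\gamma)\ln\frac{A_{t+1}}{A_t}
&\le(q-\varepsilon)(e^x-1)\nonumber\\
&=qx+\sum_{j\ge2}(qx-j\varepsilon)\frac{x^{j-1}}{j!}\nonumber\\
&\le\eta r_t+(\kappa-1)\varepsilon x.\label{eq:step}
\end{align}
For the last step, note that $qx=\eta r_t\le\varepsilon D/C$, so every factor
$qx-j\varepsilon$ is at most $\varepsilon(D/C-2)$. If $C\ge D/2$, no term of
the sum is positive. Otherwise $x\le1$ by \eqref{eq:C}, so
$\sum_{j\ge2}x^{j-1}/j!\le(e-2)x$ and \eqref{eq:kappa} applies.

The product of the weights starts at $1$ and is multiplied by $e^{x_t}$ in
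stage $t$. By AM--GM,
\[
\sum_tx_t=\ln\prod_nv_{T+1}(n)\le N\ln A_{T+1}.
\]
Since $A_1=1$ and $\varepsilon N=\gamma$, summing \eqref{eq:step} gives
\[
(1-\gamma)\ln A_{T+1}\le\eta\sum_tr_t+(\kappa-1)\gamma\ln A_{T+1},
\]
as required.
\end{IEEEproof}

\section{Proof of Theorem \ref{th3}}\label{app3}
\begin{IEEEproof}
Rewards are nonnegative, so $Reg^k(T)\le R^k_{\max}$. This proves
\eqref{eq:pos} if $\kappa\gamma>1$. Suppose that $\kappa\gamma\le1$, and fix
$n$ with $R^k(n)=R^k_{\max}$. We have
\[
\E\big[x_t^k\,\mathbf 1\{a_t^k=n\}\mid\cH_t^k\big]
=\eta\,\bar r_t(n\vert S_t^{k-1}).
\]
Indeed, both sides vanish if $n\in S_t^{k-1}$. Otherwise the probability
$q_t^k(n)$ cancels the denominator of $x_t^k$, and \eqref{eq:mean} applies.
Summing over $t$ gives $\E[\ln v_{T+1}^k(n)]=\eta R^k_{\max}$. Since
$A_{T+1}^k\ge v_{T+1}^k(n)/N$, Theorem~\ref{th2} yields
\[
R^k_{RSB}\ge(1-\kappa\gamma)\Big(R^k_{\max}-\frac{\ln N}{\eta}\Big).
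\]
As $1/\eta=NC/\gamma$, this implies \eqref{eq:pos}.

If the tuned $\gamma$ is less than $1$, substituting it and $R^k_{\max}\le g$
into \eqref{eq:pos} gives \eqref{eq:tuned}. If it equals $1$, then
$NC\ln N\ge\kappa g$, and the right side of \eqref{eq:tuned} is at least
$2\kappa g\ge R^k_{\max}\ge Reg^k(T)$.
\end{IEEEproof}

\end{document}
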